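\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf A Direct Proof of the Optimality of\\ Generalized Power Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power priors let a Bayesian analysis borrow from an earlier study at a chosen discount.
The main theorem of Kimura and Bondell (2025) identifies their generalized power posterior as the unique minimizer of a weighted sum of two $\alpha$-divergences.
The shortest earlier proof we know reduces this statement to the positivity of the $\alpha$-divergence, which is itself a special case of the theorem and needs its own proof.
We prove the general statement directly, by one comparison of integrals.
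The only inequality used is that $x^z/z$ increases with $x$.
The comparison gives global optimality and uniqueness together, for every admissible $\alpha$, and it allows unnormalized targets and densities with zeros.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A small study can gain precision from an earlier one, but it can also inherit a bias when the two disagree.
The power prior of \citet{ibrahim2000} strikes a compromise by discounting the earlier likelihood.
\citet{ibrahim2003} justified this compromise as the solution of a Kullback--Leibler (KL) minimization problem.
\citet{kimura2025} posed the same problem for the $\alpha$-divergence.
Their main result, Proposition~1 together with the uniqueness assertion preceding it, is that the solution is a normalized power mean of the two pseudo-posteriors that ignore and pool the earlier data.

Their derivation finds a stationary point of a Lagrangian, which leaves global optimality to be checked.
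Complete proofs of the underlying fact are available, and they rest on Jensen's inequality or on the positivity of the divergence.
This paper gives a proof that needs no auxiliary result.
The idea is that the marginal cost of raising a density at a point increases with its height there, and that at the proposed solution this cost is the same throughout the support.
Any competitor therefore adds mass at a higher cost than it saves by removing the same mass elsewhere.

\paragraph{Contributions.}
The optimality theorem is known, and what we offer is its proof.
\begin{itemize}
\item {\bf Direct proof of optimality.}
A single display, Eq.~\eqref{eq:key}, gives minimality and uniqueness among all densities, with no distinction between $|\alpha|<1$ and $|\alpha|>1$.
\item {\bf The KL endpoints.}
The same display covers $\alpha=\pm1$, including the theorem of \citet{ibrahim2003}.
\item {\bf A by-product on robustness.}
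We also prove the total variation inequality of \citet[Theorem~2]{kimura2025} in a few lines, and note two corrections to their statement.
\end{itemize}

\paragraph{Organization of the paper}
Section~\ref{sec:background} recalls the setting and the earlier proofs.
Section~\ref{sec:optimality} contains the whole proof of the main theorem.
The endpoints appear in Section~\ref{sec:examples}, the robustness inequality in Section~\ref{sec:theory}, and closing comments in Section~\ref{sec:conclusion}.
The supplementary material concerns only Sections~\ref{sec:examples} and~\ref{sec:theory}.

\section{Background}
\label{sec:background}
Write $D$ and $D_0$ for the current and historical data, $L$ for the likelihood, and $\pi_0$ for the initial prior.
Densities are taken with respect to a $\sigma$-finite measure $d\theta$ on the parameter space $\Theta$, and are identified when they agree almost everywhere.

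\begin{definition}[Power prior~\citep{ibrahim2000}]
The power prior with weight $\xi\in[0,1]$ is proportional to $L(\theta\mid D_0)^{\xi}\pi_0(\theta)$.
\end{definition}

The weights $\xi=0$ and $\xi=1$ lead to the unnormalized pseudo-posteriors
\begin{align}
p_0(\theta)=L(\theta\mid D)\pi_0(\theta),\qquad
p_1(\theta)=L(\theta\mid D_0)\,p_0(\theta). \label{eq:pseudo}
\end{align}
With $D_{\mathrm{KL}}[g\|p]\coloneqq\int_\Theta g\ln(g/p)\,d\theta$, intermediate weights have the following interpretation.

\begin{theorem}[KL optimality~\citep{ibrahim2003}]
\label{thm:kl}
If the functions in Eq.~\eqref{eq:pseudo} have finite positive integrals, then the density proportional to $p_0^{1-\xi}p_1^{\xi}$ minimizes $(1-\xi)D_{\mathrm{KL}}[g\|p_0]+\xi D_{\mathrm{KL}}[g\|p_1]$ over densities $g$.
\end{theorem}

The corresponding property of power means predates its use for historical data.
Versions appear in \citet{sibson1969}, \citet{zhu1995}, \citet{corcuera1999} and \citet{amari2007}.
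Variational derivations are given by \citet{amari2007}, \citet{masrani2021} and \citet{kimura2025}.
\citet[Theorem~14]{koliander2022} instead bound the criterion from below by Jensen's inequality.
The shortest route we know goes back to Sibson and to Zhu and Rohwer.
It rewrites the criterion as a constant plus a positive multiple of one divergence, and then uses that this divergence is positive unless its arguments agree.
\citet[Theorem~4.2]{tang2026} state the identity in the present normalization, and \citet[Theorem~4.4]{kamiya2026} follows this route for Bayes predictive rules.

Our argument uses a different classical idea, which is to compare an integrand with a constant threshold and let the constraint cancel the constant.
This is the device of \citet{neyman1933}, and it underlies the multiplier theorem of \citet{everett1963}.
Making such a comparison through the area under a monotone curve goes back to \citet{young1912}.
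Related optimality conditions for general convex functionals of densities are given by \citet{fauss2017} and \citet{nishiyama2020}.
We claim no novelty for these ideas, and none of the results cited in this section is used below.

\section{Optimality}
\label{sec:optimality}
Fix $\xi\in[0,1]$ and a real $\alpha\neq\pm1$, and put $z=(1+\alpha)/2$, so that $z(1-z)=(1-\alpha^2)/4\neq0$.
Let $p_0,p_1\colon\Theta\to[0,\infty)$ be measurable.
We use the standard conventions $0\cdot\infty=0$ and, for $a>0$, $0^{-a}=\infty$ and $\infty^{-a}=0$.

\begin{definition}[$\alpha$-divergence~\citep{amari2009}]
For a density $g$, let
\begin{align*}
D_\alpha[g\|p]\coloneqq\frac{1}{z(1-z)}\left(1-\int_\Theta p^{z}g^{1-z}\,d\theta\right).
\end{align*}
Following \citet{kimura2025}, we keep this formula when $p$ is not normalized.
\end{definition}

\begin{definition}[Generalized power posterior~\citep{kimura2025}]
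\label{def:posterior}
Let
\begin{align*}
M\coloneqq\left\{(1-\xi)p_0^{z}+\xi p_1^{z}\right\}^{1/z},\qquad
Z\coloneqq\int_\Theta M\,d\theta .
\end{align*}
When $0<Z<\infty$, the generalized power posterior is $g^*\coloneqq M/Z$.
\end{definition}

We assume only that $g^*$ is defined.
This is automatic when the functions in Eq.~\eqref{eq:pseudo} have finite positive integrals, because $\min(p_0,p_1)\le M\le\max(p_0,p_1)$ and $p_0>0$ wherever $p_1>0$.

We now show that $g^*$ is the only density minimizing
\begin{align*}
J(g)&\coloneqq(1-\xi)D_\alpha[g\|p_0]+\xi D_\alpha[g\|p_1]
=\frac{1}{z(1-z)}\left(1-\int_\Theta M^{z}g^{1-z}\,d\theta\right).
\end{align*}
At $g=g^*$ the integrand is $Z^zg^*$, so $J(g^*)$ is finite.
Since $s^{1-z}/(1-z)$ is a primitive of $s^{-z}$, every density $g$ satisfies
\begin{align}
\boxed{\;
J(g^*)-J(g)
=\int_\Theta\int_{g^*}^{g}\frac{(M/s)^z}{z}\,ds\,d\theta
\;\le\;\int_\Theta\int_{g^*}^{g}\frac{Z^z}{z}\,ds\,d\theta
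=0.\;}
\label{eq:key}
\end{align}
The last equality holds because $g$ and $g^*$ both have mass one.
For the inequality, note that $M/s=Zg^*/s$ and that $x^z/z$, whose derivative is $x^{z-1}$, is strictly increasing.
So the left integrand is below the right one for $s>g^*$, and above it for $s<g^*$, where the inner integral runs backwards.
The left inner integral is therefore strictly smaller at every $\theta$ with $g(\theta)\neq g^*(\theta)$.
As the right one is integrable in $\theta$, the inequality is strict unless $g=g^*$ almost everywhere.

The first equality in Eq.~\eqref{eq:key} is an identity between integrands at each $\theta$, and it persists at zeros.
For $g=0<M$, let $g$ decrease to $0$.
For $M=0$, both sides are $-\infty$ if $z<0<g$, and both are $0$ otherwise.
This completes the proof of the main theorem.

\begin{proposition}[Optimality under the $\alpha$-divergence]
\label{prop:main}
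Let $\alpha\in\mathbb{R}\setminus\{-1,1\}$, $\xi\in[0,1]$ and $0<Z<\infty$.
Then every density $g$ satisfies
\begin{align*}
(1-\xi)D_\alpha[g\|p_0]+\xi D_\alpha[g\|p_1]\;\ge\;\frac{4}{1-\alpha^2}\left(1-Z^{\frac{1+\alpha}{2}}\right),
\end{align*}
with equality if and only if $g=g^*$ almost everywhere.
\end{proposition}

\begin{remark}[Comparison with the shortest earlier proof]
That proof first derives the identity $J(g)=J(g^*)+Z^zD_\alpha[g\|g^*]$.
It then needs $D_\alpha[g\|g^*]>0$ for $g\neq g^*$, which is Proposition~\ref{prop:main} for $\xi=0$ and a normalized target.
Thus the identity leaves the inequality still to be proved.
One supplies it by Jensen's inequality, or by the inequality of H\"older or Young together with its reversed form for $|\alpha|>1$, in each case with the condition for equality.
Eq.~\eqref{eq:key} replaces the identity, the auxiliary inequality and the equality analysis by one step.
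It settles the general case with the work that the area argument spends on Young's inequality alone.
\end{remark}

\section{Examples}
\label{sec:examples}
The comparison in Eq.~\eqref{eq:key} works with any strictly increasing function in place of $x^z/z$.
This covers the two excluded values of $\alpha$, at which the divergence is defined as a KL divergence.
Assume here that $p_0$ and $p_1$ are integrable, and in each case put $g^*=M/Z$ with $Z=\int_\Theta M\,d\theta>0$.
Section~\ref{sec:derivation} checks that the integrals are well defined.

\begin{example}[Classical power prior, $\alpha=-1$]
\label{ex:kl}
Let $M=p_0^{1-\xi}p_1^{\xi}$.
The criterion of Theorem~\ref{thm:kl} is $J(g)=\int_\Theta g\ln(g/M)\,d\theta$, and
\begin{align*}
J(g^*)-J(g)=\int_\Theta\int_{g^*}^{g}\left(\ln\frac{M}{s}-1\right)ds\,d\theta
\le(\ln Z-1)\int_\Theta(g-g^*)\,d\theta=0,
\end{align*}
strictly unless $g=g^*$.
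This proves Theorem~\ref{thm:kl}, with uniqueness.
\end{example}

\begin{example}[Mixture, $\alpha=1$]
\label{ex:mixture}
Let $M=(1-\xi)p_0+\xi p_1$ and $J(g)=(1-\xi)D_{\mathrm{KL}}[p_0\|g]+\xi D_{\mathrm{KL}}[p_1\|g]$.
Then $J(g^*)-J(g)=\int_\Theta M\ln(g/g^*)\,d\theta$, so Eq.~\eqref{eq:key} holds as written with $z=1$.
Again $g^*$ is the unique minimizer.
\end{example}

\section{Theory}
\label{sec:theory}
\citet[Theorem~2]{kimura2025} also compare the posteriors obtained from a contaminated and a clean Gaussian likelihood.
Their inequality does not depend on that model.
Its proof, in Section~\ref{sec:proofs}, is independent of Proposition~\ref{prop:main}.

\begin{theorem}[Robustness inequality]
\label{thm:robust}
Let $z\neq0$, and let $g^*\propto M$ and $g^F\propto M^F$ be the generalized power posteriors of two pairs $(p_0,p_1)$ and $(p_0^F,p_1^F)$.
Suppose that $M$ and $M^F$ are positive on the same set $S$, and let $R_{\max}$ and $R_{\min}$ be the supremum and infimum of $R=(M/M^F)^z$ on $S$.
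Then
\begin{align*}
\frac12\int_\Theta|g^*-g^F|\,d\theta\le\frac12\left[\left(\frac{R_{\max}}{R_{\min}}\right)^{1/|z|}-1\right].
\end{align*}
\end{theorem}

\begin{remark}[Two corrections]
For $z>0$ this is the inequality of \citet{kimura2025}.
For $z<0$ their exponent $1/z$ makes the right side negative whenever $R$ is not constant, so the absolute value is needed.

They also assert that the bound tends to zero as the contamination vanishes.
In their model, with observations $X_1,\dots,X_n$, Gaussian density $f_N$, contamination rate $\epsilon_H$ and outlier location $\theta_H$, the historical factor cancels and leaves
\begin{align*}
\frac{M(\theta)}{M^F(\theta)}=\prod_{i=1}^n\left\{1-\epsilon_H+\epsilon_H\frac{f_N(X_i;\theta_H,\sigma^2)}{f_N(X_i;\theta,\sigma^2)}\right\}.
\end{align*}
Hence the bound depends on neither $\alpha$ nor $\xi$.
For every $\epsilon_H>0$ the product diverges as $|\theta|\to\infty$, so the bound is infinite if the prior is positive on $\mathbb{R}$.
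The limiting assertion is therefore false in general, and we do not claim it.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
The generalized power posterior is optimal because it equalizes an increasing marginal cost over its support.
Integrating that cost from $g^*$ to a competitor proves minimality and uniqueness at once.
Since $p_0$ and $p_1$ enter only through $M$, the proof is unchanged for a weighted sum over any finite number of pseudo-posteriors, as arises with several historical studies.

\clearpage
\appendix
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof for Theorem~\ref{thm:robust}]
On $S$, the ratio $r=g^*/g^F$ is a positive constant times $R^{1/z}$.
Hence $K\coloneqq\sup r/\inf r$ equals $(R_{\max}/R_{\min})^{1/|z|}$, and we may assume it is finite.
Since $\int_S r\,g^F\,d\theta=1=\int_S g^F\,d\theta$, we have $\inf r\le1\le\sup r$, and so
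\begin{align*}
|r-1|\le\sup r-\inf r=(K-1)\inf r\le K-1 .
\end{align*}
Multiply by $g^F/2$ and integrate over $S$.
\end{proof}

\section{Details for the Examples}
\label{sec:derivation}
We take $0\ln(0/b)=0$ for $b\ge0$ and $a\ln(a/0)=\infty$ for $a>0$.
Since $\ln x\le x$, we have $a\ln(a/b)\ge-b$ for all $a,b\ge0$.
Every KL integrand in Section~\ref{sec:examples} therefore has an integrable negative part, and the two terms of $J$ can be combined under one integral.

To subtract, we need $J(g^*)$ to be finite.
In Example~\ref{ex:kl}, $J(g^*)=-\ln Z$.
In Example~\ref{ex:mixture}, put $w_0=1-\xi$ and $w_1=\xi$.
Then $w_ip_i\le Zg^*$, so $p_i\ln(p_i/g^*)\le p_i\ln(Z/w_i)$ whenever $w_i>0$, and the right side is integrable.

The inner integrals come from the primitives $s\ln(M/s)$ of $\ln(M/s)-1$ and $M\ln s$ of $M/s$.
The case $g=0<M$ again follows by letting $g$ decrease to $0$.
Where $M=0$, both sides of the pointwise identity are $0$, except in Example~\ref{ex:kl} with $g>0$, where both are $-\infty$.

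\end{document}
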